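# Regularized Fréchet Regression without a Hilbert Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Fréchet regression minimizes a combination of squared distances in which some weights are negative, and its theory assumes that the minimizer is unique and well separated. Song and Han regularize the method by singular value thresholding. We ask which response spaces a positive threshold makes well posed for all data, and whether these spaces must be Hilbertian up to bounded distortion. We first determine the exact threshold that a given metric space requires. We then show that a space whose geodesics extend indefinitely admits a finite threshold only if it is a Banach space isomorphic to a Hilbert space. Our main result is that no such conclusion holds in general. For every positive threshold and every bounded range of prediction, we construct a compact space with unique fits, quadratic growth at nearly the Euclidean constant, and bounded local entropy. This space has no bi-Lipschitz, or even quasisymmetric, embedding into any Hilbert space.

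## 1 Introduction

Global Fréchet regression [PM19] extends linear regression to responses in a metric space. Its fitted values are weighted barycenters. Because the weights can be negative, convexity of the squared distance does not ensure that a fitted value is unique or stable.

Song and Han [SH23] handle noisy covariates by discarding the eigenvalues of the covariate covariance that do not exceed a threshold $\lambda$. To compare fits from clean and noisy data, they assume uniqueness and a growth condition uniformly over data distributions. Such an assumption is a property of the response space. The threshold affects this property, since it limits the total negative weight.

Closed convex subsets of Hilbert spaces tolerate any amount of negative weight, and small Riemannian balls tolerate a bounded amount. Both are bi-Lipschitz equivalent to subsets of a Hilbert space. This suggests the question studied here: *if thresholding makes Fréchet regression well posed for all data, must the responses admit a faithful Hilbert representation?*

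### 1.1 Contributions

Our main result answers this question in the negative (Theorem 3). We construct compact spaces that satisfy the parallelogram law up to an arbitrarily small relative error but admit no quasisymmetric embedding into a Hilbert space. They satisfy the existence, growth and entropy conditions of [SH23] at any prescribed positive threshold and range of prediction. An unbounded version admits no coarse embedding.

Two further results explain where such examples can occur. Theorem 1 gives the smallest admissible threshold in terms of a single metric invariant. Theorem 2 shows that the answer is positive when geodesics extend indefinitely. In particular, Euclidean space is the only complete Riemannian manifold for which some threshold suffices.

### 1.2 Related work

**Signed barycenters.** Dyer, Vegter and Wintraecken [DVW16] prove uniqueness for signed measures in small Riemannian balls. Zhou and Uribe [ZU26] prove existence and stationarity under a bound on the negative weight, which they relate to the Mahalanobis distance of the query point. Wasserstein and Bures–Wasserstein spaces are treated in [TVS24, JZ26, NU26]. Hilbert embeddings are used as a sufficient condition for uniqueness in [BLX23].

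**Uniqueness and convexity.** Deducing convexity from uniqueness of minimizers is a classical theme in the theory of Chebyshev sets [FM15]. The proof of Theorem 1 adapts Vlasov's argument from that theory, and Ricceri's principle that uniqueness can replace convexity in a minimax theorem [Ric17].

**Hilbert embeddings.** A Banach space that is both 2-uniformly convex and 2-uniformly smooth is isomorphic to a Hilbert space [Kwa72, FP74]. For metric spaces, either half of the parallelogram law alone is compatible with the failure of coarse embeddability [Kon12, ANN18]. To our knowledge, Theorem 3 gives the first such examples in which both halves hold, at a common midpoint and with constants arbitrarily close to one.

The combinatorial obstruction we use is of a known kind. It is relative expansion [AT15] over the homology covers of [AGS12], close in spirit to [DK18]. Our contribution is to place it inside a space that has approximate midpoints for all pairs of points.

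### 1.3 Organization

Section 2 recalls the estimator, and Section 3 formulates the problem. Section 4 states the results and outlines their proofs. Section 5 discusses open questions. The appendices contain the full proofs.

## 2 Preliminaries

### 2.1 Notation

Throughout, $(\mathcal M,d)$ is a complete separable metric space with a base point $o$. It is *proper* if its closed balls are compact. We write $B(y,\delta)$ for a closed ball and $\mathfrak N(S,\varepsilon)$ for the $\varepsilon$-covering number of $S$.

Let $\Phi$ map $\mathcal M$ into a Hilbert space. It is a *quasisymmetric embedding* if it is injective and there is a homeomorphism $g$ of $[0,\infty)$ such that, for $y\ne y''$,
$$\frac{\|\Phi(y)-\Phi(y')\|}{\|\Phi(y)-\Phi(y'')\|}\le g\left(\frac{d(y,y')}{d(y,y'')}\right).$$
This includes bi-Lipschitz embeddings of $(\mathcal M,d^\beta)$ for $0<\beta\le1$. The map is a *coarse embedding* if $\|\Phi(y)-\Phi(y')\|$ lies between two nondecreasing functions of $d(y,y')$ that tend to infinity.

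### 2.2 Regularized Fréchet regression

Let $\nu$ be the law of $(X,Y)\in\mathbb R^p\times\mathcal M$. We always assume that $\mathbb E\|X\|^2$ and $\mathbb E[(1+\|X\|)d^2(Y,o)]$ are finite. Empirical distributions are included. Write $\mu_\nu$ and $\Sigma_\nu$ for the mean and covariance of $X$, and let $\mathtt{SVT}^{(\lambda)}$ set all singular values not exceeding $\lambda$ to zero.

**Definition 1** ([SH23]). The $\lambda$-regularized fit $\varphi_\nu^{(\lambda)}(x)$ is the minimizer over $y\in\mathcal M$ of
$$R_\nu^{(\lambda)}(y;x)=\mathbb E\big[w_\nu^{(\lambda)}(X,x)\,d^2(Y,y)\big],$$
where
$$w_\nu^{(\lambda)}(X,x)=1+(X-\mu_\nu)^\top\big[\mathtt{SVT}^{(\lambda)}(\Sigma_\nu)\big]^\dagger(x-\mu_\nu).$$

## 3 Problem and methodology

### 3.1 Problem formulation

Fix a threshold $\lambda>0$ and a range of prediction $\rho>0$. A pair $(\nu,x)$, in any covariate dimension, is *admissible* if $\|x-\mu_\nu\|\le\rho$.

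**Objective.** We seek the spaces in which every admissible pair has a well-separated fit, and we ask whether they embed into a Hilbert space.

### 3.2 Approximate midpoints

For $y_0,y_1,m\in\mathcal M$, put $D=d(y_0,y_1)$ and
$$\Delta(z)=\tfrac12d^2(z,y_0)+\tfrac12d^2(z,y_1)-d^2(z,m).\tag{1}$$
The triangle inequality gives $\Delta(m)\ge D^2/4$. For the midpoint in a Hilbert space, the parallelogram law says that $\Delta\equiv D^2/4$.

**Definition 2.** For $k\ge1$, the point $m$ is a *$k$-midpoint* of $y_0,y_1$ if
$$0\le\Delta(z)\le k\,\Delta(z')\qquad\text{for all }z,z'\in\mathcal M.$$
Let $\kappa(\mathcal M)\in[1,\infty]$ be the infimum of the $k$ for which every pair has a $k$-midpoint.

A $k$-midpoint need not lie on a geodesic.

## 4 Main results

### 4.1 Model assumptions and examples

We use the conditions of [SH23], restricted to the fixed threshold and to admissible pairs.

- **(C0) Existence.** For every admissible pair, $R_\nu^{(\lambda)}(\cdot\,;x)$ has a minimizer to which all minimizing sequences converge.
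- **(C1) Growth.** There is $C_g>0$ such that, for every admissible pair and every $y$,
$$R_\nu^{(\lambda)}(y;x)-\min R_\nu^{(\lambda)}(\cdot\,;x)\ge C_g\,d^2\big(y,\varphi_\nu^{(\lambda)}(x)\big).$$
- **(C2) Bounded entropy.** For every $y$,
$$\limsup_{\delta\to0}\int_0^1\sqrt{1+\log\mathfrak N(B(y,\delta),\delta\varepsilon)}\,d\varepsilon<\infty.$$

Our (C1) is the case $\alpha=2$, $D_g=\infty$ of the condition in [SH23].

**Example 1.** A closed convex subset of a Hilbert space has $\kappa=1$. This covers correlation matrices with the Frobenius metric and the one-dimensional Wasserstein space.

**Example 2.** Suppose $\mathcal M$ is geodesic and every $\frac12d^2(z,\cdot)$ has second derivative in $[a,b]$ along unit-speed geodesics, with $a>0$. Geodesic midpoints satisfy $aD^2/4\le\Delta\le bD^2/4$, so $\kappa\le b/a$. For a ball of radius $r$ in hyperbolic space, this gives $\kappa\le2r\coth 2r$.

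**Example 3.** A Banach space is 2-uniformly convex and 2-uniformly smooth when, for some $K$ and all $u,v$,
$$K^{-1}\|v\|^2\le\tfrac12\|u+v\|^2+\tfrac12\|u-v\|^2-\|u\|^2\le K\|v\|^2.\tag{2}$$
Linear midpoints then give $\kappa\le K^2$.

### 4.2 Theorem statements

#### 4.2.1 The required threshold

**Theorem 1** (Exact threshold). *Write $\kappa=\kappa(\mathcal M)$. Condition (C0) holds if and only if $\kappa<\infty$ and*
$$\lambda\ge\rho^2\,\frac{(\kappa-1)^2}{4\kappa}.\tag{3}$$
*If the inequality is strict, then (C1) holds with*
$$C_g=\frac{(\kappa+1)-(\kappa-1)\sqrt{1+\rho^2/\lambda}}{2\kappa}.\tag{4}$$

**Remark on Theorem 1.** When (3) is strict, the fit is stable under covariate errors. Suppose clean and noisy covariates, both admissible at $x$, give weights $w_i,\tilde w_i$ and fits $\varphi,\tilde\varphi$ for the same $n$ responses. Adding the two growth inequalities yields
$$d(\varphi,\tilde\varphi)\le\frac{\operatorname{diam}\mathcal M}{C_g}\cdot\frac1n\sum_{i=1}^n|w_i-\tilde w_i|.$$

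#### 4.2.2 Spaces without boundary

Call $\mathcal M$ *extendable* if, for all $y\ne y'$, there are points $z$ arbitrarily far from $y$ with $d(y,z)=d(y,y')+d(y',z)$.

**Theorem 2** (Linearity). *Suppose that $\mathcal M$ is extendable, or that it is a proper geodesic space and a topological manifold without boundary. Then $\kappa=\kappa(\mathcal M)$ is finite if and only if $\mathcal M$ is isometric to a Banach space satisfying (2) for some $K$. In that case there is a Hilbert norm $|\cdot|$ with*
$$\kappa^{-1}\|v\|^2\le|v|^2\le\kappa\|v\|^2.$$
*In particular, a complete connected Riemannian manifold without boundary satisfies (C0) for some $\lambda,\rho$ only if it is Euclidean.*

Thus no threshold suffices on the whole of hyperbolic space, or on the positive definite matrices of size at least two with the affine-invariant metric. The same holds for the $\ell_q$ norm with $q\ne2$ in dimension at least two: take $u=e_1$ and $v=te_2$ in (2), and let $t\to0$. These statements concern the worst case over distributions. They do not rule out a well-behaved fit for a particular distribution.

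#### 4.2.3 General spaces

**Theorem 3** (No Hilbert embedding). *Let $\kappa_0>1$.*

*(a) There is a compact space $\mathcal M$ satisfying (C2) and $\kappa(\mathcal M)\le\kappa_0$ with the following property. For every map $\Phi$ from $\mathcal M$ into a Hilbert space and every $K>0$, there are points with*
$$d(y,y'')\ge K\,d(y,y')>0\qquad\text{and}\qquad\|\Phi(y)-\Phi(y'')\|\le6\,\|\Phi(y)-\Phi(y')\|.$$
*In particular, $\mathcal M$ has no quasisymmetric embedding into a Hilbert space.*

*(b) There is a proper space satisfying (C2) and $\kappa\le\kappa_0$ that has no coarse embedding into a Hilbert space.*

*Given any $\lambda,\rho>0$ and $c<1$, both spaces can therefore be chosen to satisfy (C0), (C1) with $C_g\ge c$, and (C2).*

**Remark on Theorem 3.** The restriction $\kappa_0>1$ is necessary. The identity $\Delta(y_0)+\Delta(y_1)+2\Delta(m)=D^2$ shows that a $k$-midpoint satisfies $D^2/(4k)\le\Delta\le kD^2/4$. If $\kappa=1$, these midpoints converge as $k\downarrow1$ to a point with $\Delta\equiv D^2/4$.

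It is classical that this exact law forces an isometric Hilbert embedding. Indeed, by iteration, each finitely supported probability $\pi$ with dyadic weights has a point $m_\pi$ for which $\int d^2(y,\cdot)\,d\pi(y)-d^2(m_\pi,\cdot)$ is constant. Hence $\iint d^2\,d(\pi-\pi')^{\otimes2}=-2d^2(m_\pi,m_{\pi'})\le0$, which gives Schoenberg's criterion.

### 4.3 Proof sketches

**Proof of Theorem 1.** Admissible pairs produce exactly the signed measures whose negative mass is below a certain level. A variational argument turns (C0) into quadratic growth. A minimax argument then finds one point that serves as a midpoint for all the objectives at once.

**Proof of Theorem 2.** The function $\Delta(z)$ stays bounded as $z\to\infty$, so Busemann functions are affine at approximate midpoints. These functions provide linear coordinates.

**Proof of Theorem 3.** We place a graph of large girth in Euclidean space so that nearby vertices are joined by a canonical short path. Over a neighborhood of the graph we attach thin intervals, whose orientations are twisted by signs on the edges. The twist can be removed on every small ball, so nearby points have good midpoints. Distant points have good midpoints because the intervals are thin. A spectral gap for the signs prevents any Hilbert-valued map from keeping the ends of all the intervals apart.

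## 5 Discussion

A positive threshold forces linear structure on a space whose geodesics extend indefinitely. On general compact spaces, nearly Euclidean guarantees are compatible with the absence of any quasisymmetric Hilbert representation. Proving such guarantees through an embedding therefore loses generality.

Two questions remain open. First, Theorem 3 does not assert that the space is geodesic, and we do not know whether every geodesic space with $\kappa<\infty$ embeds bi-Lipschitzly into a Hilbert space. Second, we have not optimized the size of the construction. It would be interesting to find the largest Hilbert distortion of an $n$-point subset of a space with $\kappa\le\kappa_0$.

## Appendix A. Proof of Theorem 1

### A.1 Reduction to signed measures

For a finite signed Borel measure $\omega$ with $\int d^2(o,\cdot)\,d|\omega|<\infty$, put $R_\omega(y)=\int d^2(z,y)\,d\omega(z)$. The triangle inequality gives
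$$\big|R_\omega(y)-R_\omega(y')-\omega(\mathcal M)\,d^2(y,y')\big|\le2d(y,y')\int d(z,y')\,d|\omega|(z).\tag{5}$$

Let $\mathcal S$ be the set of such measures with total mass one. Write $\operatorname{neg}(\omega)$ for the mass of the negative part, which is a convex function of $\omega$. For $\omega\in\mathcal S$, (5) shows that $R_\omega$ is continuous, is bounded below, and grows quadratically at infinity. Consider the following property.

**(U$_\sigma$)** For every $\omega\in\mathcal S$ with $\operatorname{neg}(\omega)<\sigma$, the function $R_\omega$ has a minimizer $b_\omega$ to which all minimizing sequences converge.

**Lemma 1.** *Let $T=\sqrt{1+\rho^2/\lambda}$. Then (C0) is equivalent to (U$_\sigma$) with $\sigma=(T-1)/2$.*

*Proof.* For an admissible pair, $W=w_\nu^{(\lambda)}(X,x)$ has mean one and
$$\mathbb EW^2=1+(x-\mu_\nu)^\top[\mathtt{SVT}^{(\lambda)}(\Sigma_\nu)]^\dagger(x-\mu_\nu)<T^2.$$
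The objective equals $R_\omega$ for $\omega=\mathbb E[W\delta_Y]$, and $1+2\operatorname{neg}(\omega)\le\mathbb E|W|<T$.

Conversely, let $\omega\in\mathcal S$ have total variation $V<T$. If $V=1$, take $Y\sim\omega$ and $X=x=0$. Otherwise take
$$Y\sim|\omega|/V,\qquad W=V\frac{d\omega}{d|\omega|}(Y),\qquad X=\frac{\rho(W-1)}{V^2-1},\qquad x=\rho.$$
Then $X$ has mean zero and variance $\rho^2/(V^2-1)>\lambda$. The weight is therefore $W$, and the objective is $R_\omega$. ∎

### A.2 Growth and midpoints

We use Ekeland's principle [Eke74] in the following form. Let $G$ be real-valued, upper semicontinuous and bounded above on a complete metric space. For each $\delta>0$ there is a point $\pi$ such that $G(\pi')\le G(\pi)+\delta\operatorname{dist}(\pi,\pi')$ for all $\pi'$.

**Lemma 2.** *Assume (U$_\sigma$). If $\omega\in\mathcal S$ and $\operatorname{neg}(\omega)\le\tau<\sigma$, then for all $y$,*
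$$R_\omega(y)-R_\omega(b_\omega)\ge\frac{\sigma-\tau}{1+\sigma}\,d^2(y,b_\omega).$$

*Proof.* Write $b=b_\omega$ and fix $0<\theta<(\sigma-\tau)/(1+\sigma)$. The probability measures in $\mathcal S$ form a complete metric space under
$$\|\pi-\pi'\|=\int(1+d^2(b,\cdot))\,d|\pi-\pi'|.$$
For each such $\pi$, the measure $(\omega-\theta\pi)/(1-\theta)$ has negative mass at most $(\tau+\theta)/(1-\theta)<\sigma$. So (U$_\sigma$) applies to $R_\omega-\theta R_\pi$.

The function $G(\pi)=\min(R_\omega-\theta R_\pi)$ is an infimum of continuous functions and is at most $R_\omega(b)$. Choose $\pi$ by Ekeland's principle, and let $z$ minimize $f=R_\omega-\theta R_\pi$.

**Step 1: Perturbing $\pi$.** Put $g=R_\pi-d^2(z,\cdot)$ and $\pi_t=(1-t)\pi+t\delta_z$. Let $z_t$ minimize $R_\omega-\theta R_{\pi_t}=f+t\theta g$. By (5),
$$f(z_t)-f(z)\le t\theta\big(g(z)-g(z_t)\big)\le Ct\,d(z,z_t),$$
with $C$ independent of $t$. Since $f$ grows quadratically at infinity, the points $z_t$ are bounded. Hence $f(z_t)\to f(z)$, and $z_t\to z$ as $t\downarrow0$.

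We also have $G(\pi_t)\ge G(\pi)+t\theta g(z_t)$. Comparing with Ekeland's inequality and letting $t\downarrow0$ gives
$$\theta R_\pi(z)\le\delta\|\delta_z-\pi\|\le\delta\big(2+d^2(b,z)+R_\pi(b)\big).$$

**Step 2: Letting $\delta\to0$.** The inequalities $f(z)\le f(b)$ and $R_\omega(b)\le R_\omega(z)$ imply $R_\pi(b)\le R_\pi(z)$. Thus $d^2(b,z)\le2R_\pi(b)+2R_\pi(z)\le4R_\pi(z)$, and
$$\theta R_\pi(z)\le\delta\big(2+5R_\pi(z)\big).$$
As $\delta\to0$, both $R_\pi(z)$ and $R_\pi(b)$ tend to zero. By (5), $R_\pi(y)\to d^2(y,b)$ for each $y$.

Finally, $f(y)\ge f(z)$ gives $R_\omega(y)-\theta R_\pi(y)\ge R_\omega(b)-\theta R_\pi(z)$. Pass to the limit, and then let $\theta$ increase to its upper bound. ∎

**Lemma 3.** *For $\sigma>0$, property (U$_\sigma$) holds if and only if $\kappa(\mathcal M)\le1+1/\sigma$.*

*Proof.* **Step 1: Sufficiency.** Let $\operatorname{neg}(\omega)=\tau<\sigma$. Choose $k>\kappa(\mathcal M)$ such that $c=(1+\tau)/k-\tau>0$. For a $k$-midpoint $m$ of $y_0,y_1$,
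$$\tfrac12R_\omega(y_0)+\tfrac12R_\omega(y_1)-R_\omega(m)=\int\Delta\,d\omega\ge c\sup\Delta\ge\tfrac c4\,d^2(y_0,y_1).$$
Since $R_\omega(m)\ge\inf R_\omega$, every minimizing sequence is Cauchy. Completeness and continuity give (U$_\sigma$).

**Step 2: A candidate midpoint.** Assume (U$_\sigma$). Fix $y_0,y_1$ and $0<\tau<\sigma$, and put $\theta=(\sigma-\tau)/(1+\sigma)$. On the convex set $\mathcal S_\tau=\{\omega\in\mathcal S:\operatorname{neg}(\omega)\le\tau\}$, define
$$F_\omega=R_\omega-\tfrac12R_\omega(y_0)-\tfrac12R_\omega(y_1),\qquad G(\omega)=\min F_\omega\le0.$$
Let $S=\sup G\le0$. By Lemma 2,
$$S\ge G\left(\frac{\omega+\omega'}2\right)\ge\frac{G(\omega)+G(\omega')}2+\frac\theta4\,d^2(b_\omega,b_{\omega'}).$$
Choose $\omega_n$ with $G(\omega_n)\to S$. Then $b_{\omega_n}$ is Cauchy and converges to a point $m$.

**Step 3: Verification.** Fix $\omega\in\mathcal S_\tau$. Choose $t_n\in(0,1)$ with $t_n\to0$ and $(S-G(\omega_n))/t_n\to0$. Let $z_n$ minimize $(1-t_n)F_{\omega_n}+t_nF_\omega$. The minimum is at most $S$, so Lemma 2 gives
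$$F_\omega(z_n)+\frac{1-t_n}{t_n}\,\theta\,d^2(z_n,b_{\omega_n})\le S+\frac{1-t_n}{t_n}\big(S-G(\omega_n)\big).$$
As $F_\omega$ is bounded below, $z_n\to m$. Hence $F_\omega(m)\le S\le0$.

Taking $\omega=(1+\tau)\delta_{z'}-\tau\delta_z$ gives $\tau\Delta(z)\le(1+\tau)\Delta(z')$. The case $z=z'$ gives $\Delta\ge0$. Thus $m$ is a $(1+1/\tau)$-midpoint. Let $\tau\uparrow\sigma$. ∎

### A.3 Completing the proof

By Lemmas 1 and 3, (C0) is equivalent to $\kappa\le(T+1)/(T-1)$, which rearranges to (3).

If (3) is strict, apply Lemma 2 with $\tau=(T-1)/2$ and $\sigma\uparrow1/(\kappa-1)$. These values of $\sigma$ are allowed by Lemma 3. The growth constant tends to $(1-\tau(\kappa-1))/\kappa$, which is (4). ∎

## Appendix B. Proof of Theorem 2

Sufficiency is Example 3. Assume $\kappa<\infty$ and fix $k>\kappa$.

A point at distances $t\,d(y,z)$ from $y$ and $(1-t)d(y,z)$ from $z$ minimizes $(1-t)d^2(y,\cdot)+t\,d^2(z,\cdot)$. By Lemma 3, there is at most one such point. We refer to this as uniqueness of intermediate points.

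**Step 1: Manifolds are extendable.** We follow the argument of [BH99, II.5.12]. In a proper geodesic space, uniqueness makes intermediate points depend continuously on the endpoints and on $t$.

Suppose $y'\ne y$ is not an interior point of any minimizing geodesic from $y$. Geodesic contraction to $y$ then contracts both $\mathcal M$ and $\mathcal M\setminus\{y'\}$. The local homology at $y'$ vanishes, which is impossible in a manifold without boundary.

Now consider the closed set of $z$ with $d(y,z)=d(y,y')+d(y',z)$. If it were bounded, it would have a point farthest from $y$. Extending a geodesic from $y$ past that point would give a farther point of the set. So $\mathcal M$ is extendable.

**Step 2: Linear coordinates.** We use affine functions as coordinates, in the spirit of [HL07]. For each pair $y\ne y'$, take points $z_n\to\infty$ given by extendability. Along a fixed free ultrafilter, define
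$$h_{y,y'}(u)=\lim\big(d(u,z_n)-d(o,z_n)\big)=\lim\frac{d^2(u,z_n)-d^2(o,z_n)}{2d(o,z_n)}.$$
This function is 1-Lipschitz, vanishes at $o$, and satisfies $h_{y,y'}(y)-h_{y,y'}(y')=d(y,y')$. Together these functions embed $\mathcal M$ isometrically in an $\ell_\infty$ space.

For any $k$-midpoint, $\Delta$ is bounded, so $\Delta(z_n)/d(o,z_n)\to0$. The embedding therefore sends $k$-midpoints to linear midpoints. Its image is complete, hence closed and convex. We identify $\mathcal M$ with this image.

If $d(y,z)=d(y,y')+d(y',z)$, uniqueness of intermediate points puts $y'$ on the linear segment from $y$ to $z$. By extendability, $\mathcal M$ contains the whole line through any two of its points. Since it contains $0$, it is a Banach space.

Write $\Delta_u(v)$ for the middle expression in (2). The $k$-midpoint of $v$ and $-v$ is $0$, and $\Delta_0(v)=\|v\|^2$. So (2) holds with $K=k$, and in the limit with $K=\kappa$.

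**Step 3: A Hilbert norm.** We average as in [AMM85]. Let $Q(v)$ be a translation-invariant mean of the bounded function $u\mapsto\Delta_u(v)$. Such a mean exists on every abelian group. Then $\kappa^{-1}\|v\|^2\le Q(v)\le\kappa\|v\|^2$. Averaging the identity
$$\Delta_u(v+v')+\Delta_u(v-v')=\Delta_{u+v'}(v)+\Delta_{u-v'}(v)+2\Delta_u(v')$$
shows that $Q$ satisfies the parallelogram law. Its polarization is therefore symmetric and bilinear over the rationals. By Cauchy–Schwarz it is bounded by $\kappa\|v\|\|v'\|$, so it is an inner product. Take $|v|=Q(v)^{1/2}$.

Finally, a normed space is its own tangent cone, while the tangent cones of a Riemannian manifold are Euclidean. This proves the last assertion. ∎

## Appendix C. Proof of Theorem 3

Fix $0<\eta\le1/30$ with $(1+8\eta)/(1-8\eta)\le\kappa_0$. We construct spaces in which every pair has a point $m$ such that, in the notation of (1),
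$$\big|\Delta(z)-D^2/4\big|\le2\eta D^2\qquad\text{for all }z.\tag{6}$$
This implies $\kappa\le\kappa_0$. We use three published facts.

- Finite 3-regular graphs of arbitrarily large girth exist [ES63].
- The edges of every finite 3-regular graph can be given signs $\pm1$ so that all eigenvalues of the signed adjacency matrix are at most $2\sqrt2$ [MSS15].
- The radial function $\psi(u)=(1-\|u\|)_+^4(1+4\|u\|)$ is positive definite on $\mathbb R^3$ [Wen95].

We use the same formula for $\psi$ in every dimension. For $r\le1$, its first two radial derivatives are $-20r(1-r)^3$ and $20(1-r)^2(4r-1)$. Hence $\psi$ is $C^2$, and in every dimension
$$0\le\psi\le1,\qquad\|\nabla\psi\|\le3,\qquad\|\nabla^2\psi\|\le20,\qquad1-\psi(u)\le10\|u\|^2.\tag{7}$$

### C.1 Signs that are locally consistent

**Lemma 4.** *For each integer $j\ge1$, there is a finite 3-regular graph whose vertex set $A$ lies in a Euclidean space and whose edges have length $1/j$. There are also symmetric signs $s(a,a')\in\{\pm1\}$, defined for $\|a-a'\|\le6$, with the following properties.*

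*(i) $s(a,a)=1$, and $s(a,a')s(a',a'')=s(a,a'')$ whenever all three signs are defined.*

*(ii) Every Hilbert-valued function $f$ on $A$ satisfies*
$$\sum_{\text{edges }aa'}\|f(a)-s(a,a')f(a')\|^2\ge(3-2\sqrt2)\sum_{a\in A}\|f(a)\|^2.$$

*Proof.* Take a 3-regular graph $\Gamma$ with girth greater than $72j^2$, edge set $E$ and root $v_0$. Identify $a\in\mathbb F_2^E$ with a set of edges, and let $\partial a$ be its boundary modulo two. Put
$$A=\{a\in\mathbb F_2^E:\ \partial a=v_0+v\text{ for some vertex }v\}.$$
The vertex $v=v(a)$ is determined by $a$. Join $a$ to $a+e$ for each of the three edges $e$ at $v(a)$. This gives a 3-regular graph, the mod 2 homology cover used in [AGS12].

Place $A$ in $\mathbb R^E$ as a subset of $\{0,1/j\}^E$. Sign its edges using [MSS15]. The eigenvalue bound, applied to each coordinate of $f$, is (ii).

It remains to extend the signs to nearby pairs. If $\|a-a'\|\le6$, the set $a+a'$ has at most $36j^2$ edges, so it is a forest. Its boundary is $v(a)+v(a')$, so it has at most two leaves. It is therefore empty or a simple path from $v(a)$ to $v(a')$. Adding its edges to $a$ in order gives a walk in $A$ from $a$ to $a'$. Define $s(a,a')$ as the product of the signs along this walk.

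For (i), the paths $a+a'$ and $a'+a''$ together have at most $72j^2$ edges, so their union is a forest. Their concatenation reduces to the path $a+a''$ by deleting immediate backtracks. A backtrack in $\Gamma$ lifts to a backtrack in $A$, whose two signs cancel. ∎

### C.2 Attaching twisted intervals

Fix $j$, and let $H$ be the Euclidean space of Lemma 4. Put
$$U=\{u\in H:\operatorname{dist}(u,A)<1\},\qquad\chi(u)=\eta\min\{1,\operatorname{dist}(u,H\setminus U)^2\}.$$
Translate $A$ so that $0\notin U$. Choose $r_j\ge1$ such that $U$ lies in the ball of radius $r_j$ about $0$.

The function $\chi$ equals $\eta$ on $A$, vanishes outside $U$, and is $2\eta$-Lipschitz. Moreover, $\chi-\eta\|\cdot\|^2$ is an infimum of concave functions. Hence
$$\chi\left(\frac{u_0+u_1}2\right)\ge\frac{\chi(u_0)+\chi(u_1)}2-\frac\eta4\|u_0-u_1\|^2.\tag{8}$$

For each $u\in U$, choose a nearest point $a(u)\in A$. For $u,u'\in U$ with $\|u-u'\|\le4$, set $s(u,u')=s(a(u),a(u'))$. These signs inherit Lemma 4(i). Define
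$$\mathcal F_j=\{(u,t)\in H\times\mathbb R:\ \|u\|\le r_j,\ |t|\le\chi(u)\}$$
and
$$d^2\big((u,t),(u',t')\big)=\|u-u'\|^2+t^2+t'^2-2s(u,u')\,\psi(u-u')\,tt'.\tag{9}$$
The last term is read as zero when $\psi(u-u')tt'=0$. In every other case the sign is defined. Write $P(u,t)=u$ and $o_j=(0,0)$. The point $o_j$ is the only one with $P=0$.

**Lemma 5.** *Formula (9) makes $\mathcal F_j$ a compact metric space of diameter at most $3r_j$. It is a finite union of bi-Lipschitz copies of compact Euclidean sets. Moreover:*

*(i) Every pair $y_0,y_1$ has a point $m$ satisfying (6) with $Pm=(Py_0+Py_1)/2$.*

*(ii) Given $y\in\mathcal F_j$ and $\|u'\|\le r_j$, there is $y'$ with $Py'=u'$ and $d(y,y')\le2\|Py-u'\|$.*

*(iii) For every Hilbert-valued map $\Phi$ on $\mathcal F_j$, there are points with*
$$0<d(y,y')\le2/j,\qquad d(y,y'')=2\eta,\qquad\|\Phi(y)-\Phi(y'')\|\le6\|\Phi(y)-\Phi(y')\|.$$

*Proof.* **Step 1: The triangle inequality.** Take three points $(u_i,t_i)$ and consider the matrix
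$$N_{ik}=s(u_i,u_k)\,\psi(u_i-u_k)\,t_it_k.$$
There are signs $e_i$ such that $s(u_i,u_k)=e_ie_k$ whenever $N_{ik}\ne0$. If all three off-diagonal entries are nonzero, this follows from Lemma 4(i). Otherwise the pairs with nonzero entries form a forest, and the signs can be chosen successively.

The points $u_i$ lie in a plane, so $(\psi(u_i-u_k))$ is positive semidefinite. Hence $N$ is positive semidefinite, and $\langle u_i,u_k\rangle+N_{ik}$ is the Gram matrix of three vectors. Their squared distances are given by (9), which proves the triangle inequality.

Formula (9) also gives
$$\|u-u'\|^2\le d^2\big((u,t),(u',t')\big)\le\|u-u'\|^2+4\eta^2,\tag{10}$$
and $d=|t-t'|$ when $u=u'$. Thus $d$ is a metric with the stated diameter bound.

**Step 2: Charts.** Fix $u_0\in U$. Give each point $(u,t)$ with $\|u-u_0\|\le2$ the coordinates $(u,\hat t)$, where $\hat t=s(u_0,u)t$ for $u\in U$ and $\hat t=0$ otherwise. By Lemma 4(i), two points of this chart satisfy
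$$d^2=\|u-u'\|^2+(\hat t-\hat t')^2+2\big(1-\psi(u-u')\big)\hat t\,\hat t'.\tag{11}$$
By (7), the last term has absolute value at most $20\eta^2\|u-u'\|^2$. The chart is therefore bi-Lipschitz onto the compact Euclidean set given by $\|u\|\le r_j$, $\|u-u_0\|\le2$ and $|\hat t|\le\chi(u)$.

The charts centered at the points of $A$, together with the Euclidean ball $\{t=0\}$, cover $\mathcal F_j$. This proves compactness and the assertion about Euclidean pieces.

**Step 3: Midpoints.** Let $y_i=(u_i,t_i)$ for $i=0,1$, and put $\ell=\|u_0-u_1\|$ and $\bar u=(u_0+u_1)/2$.

If $t_0=t_1=0$, the point $m=(\bar u,0)$ has $\Delta\equiv D^2/4$.

If $\ell\ge1$, take the same $m$. By (10), $|\Delta-D^2/4|\le5\eta^2\le2\eta D^2$.

In the remaining case, $\ell<1$ and we may assume $t_0\ne0$. Use the chart at $u_0$, and put
$$\bar t=(\hat t_0+\hat t_1)/2,\qquad q=|\hat t_0-\hat t_1|.$$
Let $t^*$ be the point of $[-\chi(\bar u),\chi(\bar u)]$ nearest to $\bar t$. By (8), $|t^*-\bar t|\le\eta\ell^2/4$. Let $m$ have chart coordinates $(\bar u,t^*)$.

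Take any $z=(u,t)$, and write $\psi_i=\psi(u-u_i)$ and $\bar\psi=\psi(u-\bar u)$. If $z$ lies in the chart, let $\hat t$ be its coordinate. Otherwise $\psi_0=\psi_1=\bar\psi=0$, and we set $\hat t=0$. In both cases, (9) gives
$$\Delta(z)=\frac{\ell^2+q^2}4+\big(\bar t^{\,2}-t^{*2}\big)-2\hat t\left[\bar t\Big(\frac{\psi_0+\psi_1}2-\bar\psi\Big)+\frac{(\hat t_0-\hat t_1)(\psi_0-\psi_1)}4+(\bar t-t^*)\bar\psi\right].$$

We bound the errors in turn:

- By (7), the bracket has absolute value at most $\frac52\eta\ell^2+\frac34q\ell+\frac14\eta\ell^2$.
- We have $|\bar t^{\,2}-t^{*2}|\le\frac12\eta^2\ell^2$.
- By (11), $|D^2-\ell^2-q^2|\le20\eta^2\ell^2$.

Equations (10) and (11) give $\ell\le D$ and $q\le D$. Since $|\hat t|\le\eta\le1/30$,
$$|\Delta(z)-D^2/4|\le11\eta^2\ell^2+\tfrac32\eta q\ell\le2\eta D^2.$$
This proves (i).

**Step 4: Moving the base point.** Let $y=(u,t)$ and $\ell=\|u-u'\|$. If $t=0$ or $\ell\ge1$, take $y'=(u',0)$. Then $d^2(y,y')=\ell^2+t^2\le4\ell^2$.

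Otherwise, in the chart at $u$, replace $u$ by $u'$ and $t$ by its nearest point in $[-\chi(u'),\chi(u')]$. The second coordinate changes by at most $2\eta\ell$. By (11), $d^2(y,y')\le(1+24\eta^2)\ell^2$. This proves (ii).

**Step 5: The obstruction.** For $a\in A$ and $e=\pm1$, put $a^e=(a,e\eta)$. Then $d(a^e,a^{-e})=2\eta$. For an edge $aa'$ with sign $s$, (7) and (9) give
$$0<d^2(a^e,a'^{\,se})\le(1+20\eta^2)/j^2\le4/j^2.$$

Put $f(a)=\Phi(a^{+1})-\Phi(a^{-1})$. If (iii) fails, then for every oriented edge and both values of $e$,
$$\|\Phi(a^e)-\Phi(a'^{\,se})\|<\|f(a)\|/6.$$
It follows that $\|f(a)-sf(a')\|<\|f(a)\|/3$. Squaring and summing over oriented edges gives
$$\sum_{\text{edges }aa'}\|f(a)-s(a,a')f(a')\|^2<\frac16\sum_{a\in A}\|f(a)\|^2.$$
This contradicts Lemma 4(ii), because $3-2\sqrt2>1/6$. ∎

### C.3 Completing the proof

**Step 1: Assembling the spaces.** Multiply the metric of $\mathcal F_j$ and the map $P$ by a factor $\theta_j>0$, and put $b_j=\theta_jr_j$. Parts (i) and (ii) of Lemma 5 are invariant under this rescaling.

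Let $I\subset\mathbb R$ be a closed interval containing disjoint open intervals $I_j$ of lengths $2l_j$, where $b_j\le\eta l_j$. The parameters are chosen in Steps 2 and 3. Define
$$h_j(\xi)=b_j\operatorname{dist}(\xi,\mathbb R\setminus I_j)^2/l_j^2$$
and
$$\mathcal M=\big\{(\xi,y^1,y^2,\dots):\ \xi\in I,\ y^j\in\mathcal F_j,\ \|Py^j\|\le h_j(\xi)\text{ for all }j\big\}.$$
Give $\mathcal M$ the $\ell_2$ product metric. Each point has at most one coordinate $y^j\ne o_j$. The slice over the center of $I_j$ is an isometric copy of the rescaled $\mathcal F_j$.

We verify (6). Take two points with first coordinates $\xi_0,\xi_1$, and put $\bar\xi=(\xi_0+\xi_1)/2$ and $L=|\xi_0-\xi_1|$. In each factor choose the midpoint $m^j$ of Lemma 5(i). It equals $o_j$ for all but at most two indices. The argument for (8) gives
$$\|Pm^j\|\le\frac{h_j(\xi_0)+h_j(\xi_1)}2\le h_j(\bar\xi)+\frac{b_jL^2}{4l_j^2}.$$

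By Lemma 5(ii), we can move $m^j$ by at most $b_jL^2/(2l_j^2)$ so that $\|Pm^j\|\le h_j(\bar\xi)$. The factor has diameter at most $3b_j$, so each squared distance to $m^j$ changes by at most
$$6b_j\cdot\frac{b_jL^2}{2l_j^2}\le3\eta^2L^2.$$
The corrected point $(\bar\xi,m^1,m^2,\dots)$ belongs to $\mathcal M$. If $D_j$ is the distance between the $j$-th coordinates of the pair, then
$$|\Delta-D^2/4|\le2\eta\sum_jD_j^2+6\eta^2L^2\le2\eta D^2.$$

Next, suppose a neighborhood of $\xi$ meets only finitely many $I_j$. Near any point with first coordinate $\xi$, the space is a finite union of bi-Lipschitz copies of Euclidean sets. The covering numbers in (C2) are then bounded by a fixed polynomial in $1/\varepsilon$, so (C2) holds at that point.

**Step 2: The compact space.** Take $I=[0,1]$ and $I_j=(2^{-j},2^{1-j})$. Let $N_j(r)$ be the least size of an $r$-net of the rescaled $\mathcal F_j$ that contains $o_j$. The integral
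$$J_j=\int_0^\infty\sqrt{\log N_j(r)}\,dr$$
is finite by Lemma 5 and is proportional to $\theta_j$. Choose $\theta_j$ so small that $b_j\le\eta l_j$ and $J_j\le2^{-j}$. The diameters of the factors are square summable, so their product is compact. Its closed subset $\mathcal M$ is compact too.

By Step 1, it remains to check (C2) at the point $o$ with $\xi=0$. The ball $B(o,\delta)$ involves only the factors with $2^{-j}<\delta$. Take $(\delta\varepsilon/4)$-nets in these factors and in $[0,\delta]$. Each point has at most one nontrivial factor, so the product of the nets covers the ball at radius $\delta\varepsilon/2$. Recentering in $\mathcal M$ at most doubles the radius. For $0<\varepsilon\le1$, we obtain
$$\mathfrak N(B(o,\delta),\delta\varepsilon)\le\frac3\varepsilon\prod_{2^{-j}<\delta}N_j(\delta\varepsilon/4).$$
The entropy integral is therefore at most
$$\int_0^1\sqrt{1+\log(3/\varepsilon)}\,d\varepsilon+\frac4\delta\sum_{2^{-j}<\delta}J_j.$$
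The first term is finite and the second is at most $8$. This proves (C2).

Given $\Phi$, apply Lemma 5(iii) to the copy of $\mathcal F_j$. The resulting triple has $d(y,y'')/d(y,y')\ge\eta j$. Since $j$ is arbitrary, part (a) follows.

**Step 3: The proper space.** Take $\theta_j=j$ and $I=[0,\infty)$, with consecutive intervals $I_j$ of half-length $l_j=b_j/\eta$. Each bounded part of $I$ meets finitely many $I_j$. Hence $\mathcal M$ is proper and satisfies (C2).

For every $\Phi$ and every $j$, Lemma 5(iii) gives points with
$$d(y,y')\le2,\qquad d(y,y'')=2\eta j,\qquad\|\Phi(y)-\Phi(y'')\|\le6\|\Phi(y)-\Phi(y')\|.$$
For a coarse embedding, the right side of the last inequality would stay bounded while the left side tends to infinity. This proves (b).

Finally, as $\kappa_0\downarrow1$, the right side of (3) tends to zero and the constant (4) tends to one. Theorem 1 gives the last assertion of Theorem 3. ∎
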